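# EXCEPTIONAL HEIGHTS FOR THE CONVERGENCE OF LEVEL SETS OF QUASI-CONVEX FUNCTIONS ON SEPARABLE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $f,f_1,f_2,\ldots$ be lower semicontinuous quasi-convex functions on a separable Banach space $X$. Beer, Rockafellar, and Wets showed that if $\langle f_n\rangle$ is Mosco convergent to $f$, then the level set of $f$ at any height $\alpha$ is the Mosco limit of level sets of the $f_n$ at suitable heights $\alpha_n\to\alpha$. We determine exactly on which sets of heights this can fail when Mosco convergence is replaced, for epigraphs and level sets alike, by slice, Wijsman, or Attouch-Wets convergence. For slice convergence, only the empty set occurs if $X$ is reflexive, exactly the countable sets occur if $X$ is nonreflexive with separable dual, and exactly the analytic sets occur if the dual is nonseparable. For Wijsman convergence in a nonreflexive space we obtain the countable sets, and for Attouch-Wets convergence in an infinite-dimensional space, the $G_{\delta\sigma}$ sets.

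## 1. INTRODUCTION

A function $f:X\to[-\infty,\infty]$ on a real Banach space is lower semicontinuous and *quasi-convex* when each of its *level sets*
$$\operatorname{lev}(f,\alpha)\equiv\{x\in X:f(x)\le\alpha\},\qquad \alpha\in R,$$
is closed and convex. Any convergence $\tau$ for closed sets can be applied to the level sets of such functions, and also to their *epigraphs* $\operatorname{epi}f\equiv\{(x,\alpha)\in X\times R:f(x)\le\alpha\}$. We write $f=\tau\text{-}\lim f_n$ when the epigraphs converge. Given $f,f_1,f_2,\ldots$, call a real number $\alpha$ *$\tau$-recoverable* provided there are reals $\alpha_n\to\alpha$ with
$$\operatorname{lev}(f,\alpha)=\tau\text{-}\lim\operatorname{lev}(f_n,\alpha_n).$$
The remaining heights form the *$\tau$-exceptional set* of the sequence.

Beer, Rockafellar, and Wets [BRW, Theorem 3.1 and Corollary 4.2] proved that, for separable $X$, a $\tau$-convergent sequence has no exceptional heights when $\tau$ is Painlevé-Kuratowski or Mosco convergence. Mosco convergence, however, loses its good duality properties outside reflexive spaces [BB]. Its standard replacements are slice convergence [Be1] and Attouch-Wets convergence [AW], and Wijsman convergence is a weaker notion in common use (see [Be2]). We ask how much of the level set theorem survives for these three.

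An example in [BRW, §3] produces one exceptional height for Attouch-Wets convergence, namely the minimum value of a function that is not quasi-convex. For convex functions, Attouch-Wets convergence passes to the level sets above the infimum [BL1, §3]. The work closest to ours is that of Beer and Lucchetti [BL2]. They relate convergence of epigraphs to convergence of level sets for topologies generated by gap and excess functionals, using a stability condition on the level sets of the limit. To our knowledge, the possible exceptional sets have not been determined before.

The main result of this note identifies them for quasi-convex functions on every separable Banach space:

| Convergence | Separable space $X$ | Possible exceptional sets |
|---|---|---|
| Wijsman | reflexive | only $\varnothing$ |
| Wijsman | nonreflexive | the countable sets |
| slice | reflexive | only $\varnothing$ |
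| slice | nonreflexive, $X^*$ separable | the countable sets |
| slice | $X^*$ nonseparable | the analytic sets |
| Attouch-Wets | finite-dimensional | only $\varnothing$ |
| Attouch-Wets | infinite-dimensional | the $G_{\delta\sigma}$ sets |

Thus on $\ell_1$ or $C[0,1]$, a slice convergent sequence may have no recoverable height at all, or a non-Borel set of them. On $c_0$, all but countably many heights are recoverable. As a consequence, recovery of level sets at a dense set of heights characterizes slice convergence of quasi-convex functions on a separable space precisely when the dual is separable.

## 2. BACKGROUND MATERIAL

Throughout, $X$ is a separable real Banach space with closed unit ball $U$ and dual ball $U^*$. The product $X\times R$ carries the box norm. Topological terms for subsets of $X^*$ refer to the weak\* topology unless the norm is mentioned. Separability of $X^*$, as usual, refers to the norm. Countable sets may be finite or empty. For analytic sets we refer to [Ke].

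The *gap* between two sets is $D(B,A)=\inf\{\|b-a\|:b\in B,\ a\in A\}$, with $\inf\varnothing=\infty$, and $d(x,A)=D(\{x\},A)$. For closed, possibly empty, subsets $A,A_1,A_2,\ldots$ of a normed space we write

- $A=\tau_W\text{-}\lim A_n$ (*Wijsman convergence*) if $d(x,A_n)\to d(x,A)$ for each $x$;
- $A=\tau_S\text{-}\lim A_n$ (*slice convergence*) if $D(B,A_n)\to D(B,A)$ for each nonempty closed bounded convex set $B$;
- $A=\tau_{AW}\text{-}\lim A_n$ (*Attouch-Wets*, or *bounded Hausdorff*, *convergence*) if, for each $k\in Z^+$, $\min\{d(\cdot,A_n),k\}\to\min\{d(\cdot,A),k\}$ uniformly on bounded sets.

The truncation in the last definition serves only to accommodate the empty set. Each notion is implied by the next, and all imply Painlevé-Kuratowski convergence, with which they coincide in finite dimensions. We apply these definitions to epigraphs whether or not they are convex. (A variant of slice convergence for nonconvex functions, using fewer sets $B$, appears in [L].)

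By a *test set* we mean a closed ball of radius $r\ge0$ in the case of $\tau_W$, and a nonempty closed bounded convex set in the case of $\tau_S$. We put $\operatorname{Li}A_n=\{x:d(x,A_n)\to0\}$. When the functions are understood, we abbreviate
$$L(\alpha)=\operatorname{lev}(f,\alpha),\qquad L_n(\alpha)=\operatorname{lev}(f_n,\alpha),$$
and call $\langle\alpha_n\rangle$ *admissible for* $\alpha$ if $\alpha_n\to\alpha$ and $L(\alpha)\subset\operatorname{Li}L_n(\alpha_n)$. We shall use four known facts.

(a) If the epigraphs of lower semicontinuous functions $f_n$ converge to $\operatorname{epi}f$ in the Painlevé-Kuratowski sense, then every height is recoverable in that sense. In particular, every height has an admissible sequence [BRW, Theorem 3.1].

(b) For $\tau\in\{\tau_W,\tau_S\}$, we have $A=\tau\text{-}\lim A_n$ if and only if $A\subset\operatorname{Li}A_n$ and each test set $B$ with $D(B,A)>0$ misses $A_n$ eventually. This holds because $\operatorname{cl}(B+rU)$ is again a test set, whose gap from $A$ is $\max\{D(B,A)-r,0\}$.

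(c) Let $J_{k,n}\subset R$ be decreasing in $k$, and suppose that for each $k$, $J_{k,n}\ne\varnothing$ for all large $n$. Then there is a sequence $\langle\alpha_n\rangle$ such that for each $k$, $\alpha_n\in J_{k,n}$ for all large $n$. Indeed, choose $\alpha_n$ from the last nonempty set among $J_{1,n},\ldots,J_{n,n}$, when there is one.

(d) (Stegall [St].) If $X^*$ is nonseparable and $\varepsilon>0$, then the unit sphere of $X^*$ contains a homeomorphic copy $\Delta$ of $\{0,1\}^{Z^+}$ with the following property. For each of the standard basic clopen sets $V\subset\Delta$, including $\Delta$ itself, there is $x_V\in X$ with $\|x_V\|<1+\varepsilon$ and $|\varphi(x_V)-\chi_V(\varphi)|<\varepsilon$ for all $\varphi\in\Delta$.

The next lemma is in the spirit of [BL2]. We include the short proof.

**Lemma 2.1.** *Let $f,f_1,f_2,\ldots$ be lower semicontinuous, and let $\tau\in\{\tau_W,\tau_S\}$. If $f=\tau\text{-}\lim f_n$, then*

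(1) *$\operatorname{epi}f\subset\operatorname{Li}\operatorname{epi}f_n$;*

(2) *whenever $\beta<\gamma$ and $B\subset X$ is a test set with $D(B,L(\gamma))>0$, the set $B$ misses $L_n(\beta)$ eventually.*

*For $\tau=\tau_S$, these conditions are also sufficient.*

*Proof.* Condition (1) is part of (b). For (2), put $B'=B\times[\beta-2r,\beta]$, where $r$ is the radius of $B$ if $\tau=\tau_W$, and $r=0$ if $\tau=\tau_S$. Then $B'$ is a test set, and
$$D(B',\operatorname{epi}f)\ge\min\{\gamma-\beta,\ D(B,L(\gamma))\}>0.$$
So $B'$ eventually misses $\operatorname{epi}f_n$, and then $B$ misses $L_n(\beta)$.

Conversely, assume (1) and (2) for $\tau_S$. Let $B\subset X\times R$ be a test set, and let $0<2\eta<D(B,\operatorname{epi}f)$. Cover $B$ by finitely many slabs $X\times[\beta-\eta,\beta]$ that meet it. For each slab, let $B_\beta$ be the closure of the projection to $X$ of the part of $B$ in that slab. Since $L(\beta+\eta)\times\{\beta+\eta\}\subset\operatorname{epi}f$, we have $D(B_\beta,L(\beta+\eta))\ge2\eta$. By (2), for large $n$ each $B_\beta$ misses $L_n(\beta)$, and then $B$ misses $\operatorname{epi}f_n$. $\square$

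## 3. THE MAIN RESULT

Let $\mathcal E(X,\tau)$ be the family of all $\tau$-exceptional sets that arise when $f,f_1,f_2,\ldots$ are lower semicontinuous quasi-convex functions on $X$ and $f=\tau\text{-}\lim f_n$.

**Theorem 3.1.** *Let $X$ be a separable Banach space.*

(1) *If $X$ is reflexive, then $\mathcal E(X,\tau_W)=\{\varnothing\}$. Otherwise, $\mathcal E(X,\tau_W)$ is the family of all countable subsets of $R$.*

(2) *If $X$ is reflexive, then $\mathcal E(X,\tau_S)=\{\varnothing\}$. If $X$ is nonreflexive and $X^*$ is separable, then $\mathcal E(X,\tau_S)$ is the family of all countable subsets of $R$. If $X^*$ is nonseparable, it is the family of all analytic subsets of $R$.*

(3) *If $X$ is finite-dimensional, then $\mathcal E(X,\tau_{AW})=\{\varnothing\}$. Otherwise, $\mathcal E(X,\tau_{AW})$ is the family of all $G_{\delta\sigma}$ subsets of $R$.*

*Each of these sets is realized by real-valued functions with a common Lipschitz constant. The sequence can be taken increasing in* (1) *and* (2). *It can be taken uniformly convergent in* (1) *and* (3), *and for the countable sets in* (2).

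A constant sequence realizes the empty set, and the finite-dimensional case of (3) is fact (a). The three propositions of this section supply the other restrictions on exceptional sets. Examples 4.3, 5.1, and 5.2 complete the proof by realizing every set that these restrictions allow. In the propositions, all functions are lower semicontinuous and quasi-convex.

The first proposition uses a stability condition modeled on that of [BL2]. We claim no novelty for its reflexive case.

**Proposition 3.2.** *Let $\tau\in\{\tau_W,\tau_S\}$ and $f=\tau\text{-}\lim f_n$. The $\tau$-exceptional set is empty if $X$ is reflexive. It is countable if $\tau=\tau_W$ or if $X^*$ is separable.*

*Proof.* Call $\alpha$ *stable* if each test set $B$ with $D(B,L(\alpha))>0$ satisfies $D(B,L(\gamma))>0$ for some $\gamma>\alpha$. A stable height is recoverable. To see this, take an admissible sequence $\langle\alpha_n\rangle$, and for $B$ and $\gamma$ as above choose $\beta\in(\alpha,\gamma)$. By Lemma 2.1, $B$ eventually misses $L_n(\beta)$, hence $L_n(\alpha_n)$, and (b) applies.

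Suppose that $X$ is reflexive and $0<r<D(B,L(\alpha))$. The weakly compact set $B+rU$ misses the intersection of the nested weakly closed sets $L(\gamma)$, $\gamma>\alpha$, so it misses one of them. Thus every height is stable.

Suppose that $\tau=\tau_W$. As $x$ runs through a countable dense set, the monotone functions $\gamma\mapsto d(x,L(\gamma))\in[0,\infty]$ have only countably many points of discontinuity in all. At any other $\alpha$, we have $d(x,L(\gamma))\to d(x,L(\alpha))$ as $\gamma\downarrow\alpha$ for every $x\in X$, because distance functions are nonexpansive. Such an $\alpha$ is stable.

Finally, suppose that $X^*$ is separable. For $\psi$ in a countable norm dense subset of $X^*$ and $m\in Z^+$, consider the monotone function
$$\sigma_{\psi,m}(\gamma)=\sup\{\psi(x):x\in L(\gamma)\cap mU\}\in[-\infty,\infty).$$
All but countably many $\alpha$ are points of continuity of all these functions. Fix such an $\alpha$, let $D(B,L(\alpha))>0$, and take $m$ with $B+U\subset mU$. By separation and approximation, $\sigma_{\psi,m}(\alpha)<\inf_B\psi$ for some $\psi$ in the dense set. This inequality persists for some $\gamma>\alpha$, so $D(B,L(\gamma)\cap mU)>0$. Points outside $mU$ have distance at least $1$ from $B$. Hence $\alpha$ is stable. $\square$

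A height is slice exceptional when for every sequence $\alpha_n\to\alpha$ there is a test set that witnesses failure. This description alone does not show that the exceptional set is analytic. We eliminate the quantifier over $\langle\alpha_n\rangle$ by a kernel argument of the kind used for $\sigma$-ideals of compact sets (cf. [KLW]).

**Proposition 3.3.** *If $f=\tau_S\text{-}\lim f_n$, then the $\tau_S$-exceptional set is analytic.*

*Proof.* Enumerate as $\langle V_i\rangle$ the open balls with centers in a countable dense set and with rational radii, and let $V_i$ have center $x_i$ and radius $r_i$. The sets
$$H_i=\{\alpha:V_i\cap L(\alpha)\neq\varnothing\},\qquad H_{i,n}=\{\beta:V_i\cap L_n(\beta)\ne\varnothing\}$$
are upward closed in $R$. Define intervals
$$I_{k,n}(\alpha)=(\alpha-1/k,\ \alpha+1/k)\cap\bigcap\{H_{i,n}:i\le k,\ \alpha\in H_i\}.$$
Then $\langle\alpha_n\rangle$ is admissible for $\alpha$ exactly when, for each $k$, $\alpha_n\in I_{k,n}(\alpha)$ eventually.

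Call $O\subset X$ *avoidable at* $\alpha$ if some admissible sequence satisfies $O\cap L_n(\alpha_n)=\varnothing$ eventually. By (c), this is equivalent to
$$\forall k\ \exists N\ \forall n\ge N\ \exists\beta\in I_{k,n}(\alpha):\quad O\cap L_n(\beta)=\varnothing.\tag{3.1}$$
Here $\beta$ may be restricted to a fixed countable set, consisting of the rationals and the finite endpoints of the $H_{i,n}$. For if $\beta$ is the least element of $I_{k,n}(\alpha)$, it is such an endpoint, and otherwise it can be lowered to a rational.

The termwise minimum of two admissible sequences is admissible, so finite unions of avoidable sets are avoidable. If $O_1,O_2,\ldots$ are avoidable, apply (c) to the sets
$$\{\beta\in I_{k,n}(\alpha):(O_1\cup\cdots\cup O_k)\cap L_n(\beta)=\varnothing\}.$$
We obtain a single admissible sequence whose level sets eventually miss each $O_l$.

Fix a countable base for the compact metrizable space $U^*$. For $m\in Z^+$, rationals $p<q$, and $\Psi\subset U^*$, put
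$$K_p(\alpha)=\{\psi\in U^*:\psi\le p\text{ on }L(\alpha)\},$$
$$O_{m,q}(\Psi)=\{x\in mU:\psi(x)>q\text{ for some }\psi\in\Psi\}.$$
The set $K_p(\alpha)$ is compact, and $O_{m,q}(\Psi)=O_{m,q}(\operatorname{cl}\Psi)$. We claim that $\alpha$ is exceptional if and only if the following holds:

$(*)$ *There are $m$, $p<q$, and a sequence $\langle\psi_j\rangle$ in $K_p(\alpha)$ such that, for every basic open set $W$ containing some $\psi_j$, the set $O_{m,q}(\{\psi_j:\psi_j\in W\})$ is not avoidable at $\alpha$.*

Suppose that $(*)$ holds and that $\langle\alpha_n\rangle$ recovers $\alpha$. Let $K=\operatorname{cl}\{\psi_j:j\in Z^+\}$. For $\psi\in K$, the set $\{x\in mU:\psi(x)\ge q\}$ is either empty or a test set whose gap from $L(\alpha)$ is at least $q-p$. By (b), $K$ is the union over $N$ of the closed sets
$$\{\psi\in K:\psi\le q\text{ on }mU\cap L_n(\alpha_n)\text{ for all }n\ge N\}.$$
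By Baire's theorem, one of these contains a nonempty set $K\cap W$ with $W$ basic. Then $W$ contains some $\psi_j$ and $O_{m,q}(K\cap W)$ is avoidable, contrary to $(*)$.

Now suppose that $(*)$ fails. Fix $m$ and $p<q$, and call $\Psi$ *small* if $O_{m,q}(\Psi)$ is avoidable at $\alpha$. Subsets and closures of small sets are small. Delete from $K_p(\alpha)$ every basic $W$ for which $K_p(\alpha)\cap W$ is a countable union of small sets, and let $K$ be the remainder. The deleted part is a countable union of small sets. Hence $K\cap W$ is not small for any basic $W$ meeting $K$. If $K$ were nonempty, a dense sequence in $K$ would therefore witness $(*)$. So $K_p(\alpha)$ is a countable union of small sets.

There are only countably many triples $(m,p,q)$. Consequently, there is one admissible sequence whose level sets eventually miss $O_{m,q}(\{\psi\})$ for every $m$, every $p<q$, and every $\psi\in K_p(\alpha)$. By the separation theorem, each test set at positive gap from $L(\alpha)$ lies in such a set. (If $L(\alpha)=\varnothing$, take $\psi=0$ and $q<0$.) By (b), $\alpha$ is recoverable, and the claim is proved.

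It remains to check that, for fixed $m,p,q$, the requirements in $(*)$ define a Borel set of pairs $(\alpha,\langle\psi_j\rangle)\in R\times(U^*)^{Z^+}$. First, $\psi\in K_p(\alpha)$ if and only if $\psi(x_i)\le p+r_i$ for every $i$ with $\alpha\in H_i$. Second, all quantifiers in (3.1) range over countable sets. For fixed $\beta$, the condition $\beta\in I_{k,n}(\alpha)$ is Borel in $\alpha$, and the disjointness condition says that for each $j$, either $\psi_j\notin W$ or $\psi_j\le q$ on $mU\cap L_n(\beta)$. Thus the exceptional set is a countable union of projections of Borel sets. $\square$

**Proposition 3.4.** *If $f=\tau_{AW}\text{-}\lim f_n$, then the $\tau_{AW}$-exceptional set is a $G_{\delta\sigma}$ set.*

*Proof.* Fix a countable dense set $X_0\subset X$. Let $P_{k,n}$ be the set of pairs $(\alpha,\beta)$ such that $|\alpha-\beta|\le1/k$ and
$$\bigl|\min\{d(x,L(\alpha)),k\}-\min\{d(x,L_n(\beta)),k\}\bigr|\le1/k\quad\text{for all }x\in X_0\cap kU.$$
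These sets decrease in $k$. Let $G_{k,n}$ be the projection of $P_{k,n}$ on the first coordinate. By (c), the exceptional set is
$$\bigcup_k\bigcap_N\bigcup_{n\ge N}(R\setminus G_{k,n}).$$
It suffices to show that each $\operatorname{cl}G_{k,n}\setminus G_{k,n}$ is countable, for then the displayed set is the union of a $G_{\delta\sigma}$ set and a countable set.

Fix $k$ and $n$, and drop them as subscripts. The set $P$ is defined by countably many inequalities $|a(\alpha)-b(\beta)|\le1/k$, in each of which $a$ and $b$ are nonincreasing real functions. Let $\Lambda$ be the countable set of all their discontinuities.

Given $\alpha\in\operatorname{cl}G\setminus(G\cup\Lambda)$, choose $(\alpha_j,\beta_j)\in P$ with $\alpha_j\to\alpha$ and with $\langle\beta_j\rangle$ convergent, say to $\beta$. Since $(\alpha,\beta)\notin P$, we must have $\beta\in\Lambda$ and $\beta_j\ne\beta$ eventually. Passing to a subsequence, we may assume that all $\beta_j$ lie strictly on one side of $\beta$. Call $\beta$, together with this side, the *type* of $\alpha$. There are countably many types.

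Suppose that three points $\alpha'<\alpha<\alpha''$ have the same type. From the sequences chosen for $\alpha'$ and $\alpha''$ we can select $(s',t')$ and $(s'',t'')$ in $P$ with $s'<\alpha<s''$ and $t''\le t'$. For each defining pair $a,b$ we then have
$$-1/k\le a(s'')-b(t'')\le a(\alpha)-b(t')\le a(s')-b(t')\le1/k.$$
So $(\alpha,t')\in P$, contradicting $\alpha\notin G$. Each type therefore occurs at most twice. $\square$

## 4. THE CASE OF A NONSEPARABLE DUAL

All of our examples come from one construction. Let $T$ be a nonempty bounded subset of $X^*$, and suppose that $e\in X$ satisfies $\varphi(e)=1$ for all $\varphi\in T$. Put $M=\sup_{\varphi\in T}\|\varphi\|$. For $v:T\to(-\infty,\infty]$, define
$$f_v(x)=\sup_{\varphi\in T}\min\{\varphi(x),v(\varphi)\}.$$
This function is real-valued and $M$-Lipschitz. Writing $[v>\alpha]$ for $\{\varphi\in T:v(\varphi)>\alpha\}$, we have
$$\operatorname{lev}(f_v,\alpha)=\{x:\varphi(x)\le\alpha\text{ for all }\varphi\in[v>\alpha]\},\tag{4.1}$$
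so $f_v$ is quasi-convex. If $v'\le v+c$ with $c\ge0$, then $f_{v'}\le f_v+c$. In each example we specify $v,v_1,v_2,\ldots$ and take $f=f_v$ and $f_n=f_{v_n}$.

**Lemma 4.1.** *Let $T$ be compact, let $F\subset T$ be closed, and let $F_1\subset F_2\subset\cdots$ be Borel subsets of $T$ that cover $F$. Put $C=\{x:\varphi(x)\le\alpha\text{ for all }\varphi\in F\}$. If $B$ is a nonempty bounded convex set with $D(B,C)>0$, then there is an $n$ such that each $x\in B$ satisfies $\varphi(x)>\alpha$ for some $\varphi\in F_n$.*

*Proof.* We have $\alpha e\in C$, and $F\neq\varnothing$ because $C\ne X$. Choose $\psi\ne0$ with $\sup_C\psi<\inf_B\psi$. The set $C-\alpha e$ is the polar cone of $F$, and $\psi$ is bounded above, hence nonpositive, on it. By the bipolar theorem, $\psi$ belongs to the closed convex cone generated by $F$.

The closed convex hull of $F$ is compact and lies in the hyperplane $\varphi(e)=1$, so its nonnegative multiples already form a closed cone. After scaling, then, $\psi$ lies in this hull and is the barycenter of a probability measure $\mu$ on $F$. In particular, $\inf_B\psi>\psi(\alpha e)=\alpha$.

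The conditional measures $\mu_n=\mu(\,\cdot\mid F_n)$, defined for large $n$, converge to $\mu$ in total variation. Hence $\int\varphi(x)\,d\mu_n(\varphi)\to\psi(x)$ uniformly on $B$. For large $n$, the integral exceeds $\alpha$ at every $x\in B$. $\square$

**Lemma 4.2.** *Let $T$ be compact, and let $v,v_1,v_2,\ldots$ be upper semicontinuous, with $\langle v_n\rangle$ increasing pointwise to $v$. Then $f=\tau_S\text{-}\lim f_n$, and every $\alpha$ for which $[v>\alpha]$ is closed is $\tau_S$-recoverable.*

*Proof.* We have $f_1\le f_2\le\cdots\le f$, so condition (1) of Lemma 2.1 holds. Let $\beta<\gamma$, and let $B$ be a test set with $D(B,L(\gamma))>0$. Apply Lemma 4.1 at height $\gamma$, with $F=[v\ge\gamma]$ and $F_n=[v_n>\beta]$. This is permitted because the resulting set $C$ is contained in $L(\gamma)$. By (4.1), $B$ misses $L_n(\beta)$ for some $n$, and so for all later $n$. Thus $f=\tau_S\text{-}\lim f_n$.

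If $[v>\alpha]$ is closed, apply Lemma 4.1 at height $\alpha$, with $F=[v>\alpha]$ and $F_n=[v_n>\alpha]$. Each test set at positive gap from $L(\alpha)$ then misses $L_n(\alpha)$ eventually. Since $L(\alpha)\subset L_n(\alpha)$, the constant sequence $\alpha_n=\alpha$ recovers $\alpha$. $\square$

In the nonseparable example of [BRW, §3], each proposed sequence of heights is defeated by a point at which convergence is too slow. The next example uses that idea with functionals in place of points.

**Example 4.3.** Let $X^*$ be nonseparable, and let $E\subset R$ be a nonempty analytic set. We produce an increasing slice convergent sequence whose $\tau_S$-exceptional set is $E$.

Apply (d) with $\varepsilon=1/4$, and put $e=x_\Delta$. The quotient $\varphi(x_V)/\varphi(e)$ exceeds $3/5$ for $\varphi\in V$ and is less than $1/3$ for $\varphi\in\Delta\setminus V$. Thus $\varphi\mapsto\varphi/\varphi(e)$ is injective, and it maps $\Delta$ homeomorphically onto a set $T$. Transfer the basic clopen sets to $T$. The vectors $y_V=4x_V-\frac43e$ form a bounded set and satisfy
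$$\varphi(y_V)\ge1\ \text{ for }\varphi\in V,\qquad\varphi(y_V)\le0\ \text{ for }\varphi\in T\setminus V.\tag{4.2}$$

Let $\Sigma$ be the set of all finite (possibly empty) and infinite sequences of positive integers. Code $t\in\Sigma$ by the binary sequence $0^{t(1)-1}1\,0^{t(2)-1}1\cdots$, completed by zeros when $t$ is finite. This identifies $\Sigma$ with $T$, and we write $\varphi_t$ for the functional corresponding to $t$. For finite $s$, the set $N_s$ of all extensions of $s$, including $s$, is clopen. For infinite $z$, the sets $N_{z|m}$ form a local base at $z$.

Choose a continuous surjection $\pi:(Z^+)^{Z^+}\to E$. For infinite $z$, and for finite $s$ of length $|s|$, define
$$v(z)=\pi(z(1),z(3),z(5),\ldots),\qquad v(s)=2^{-|s|}+\sup\{v(z):z\in N_s,\ z\text{ infinite}\}.$$
Let $g_n(t)$ be the largest number $1/k$ for which $t(2k)$ is defined and is at least $n$, with $g_n(t)=0$ if there is no such $k$. Put $v_n=v-g_n$. For each $t$ we have $g_n(t)\downarrow0$, so $\langle v_n\rangle$ increases to $v$.

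Each of the functions $v,v_1,v_2,\ldots$ attains its maximum over $N_s$ at $s$, and its values at $z|m$ converge to its value at $z$. These functions are therefore upper semicontinuous, and Lemma 4.2 gives $f=\tau_S\text{-}\lim f_n$.

Let $\alpha\notin E$, and suppose $v(t)\le\alpha$. If $t$ is finite, then $v\le\alpha$ on $N_t$. If $t$ is infinite, then $v(t)\in E$, so $v(t)<\alpha$, and $v<\alpha$ near $t$. Hence $[v>\alpha]$ is closed, and $\alpha$ is recoverable.

Let $\alpha\in E$, and let $\alpha_n\to\alpha$ be arbitrary. Choose $n_1<n_2<\cdots$ with $\alpha_{n_k}>\alpha-1/k$. Choose the odd coordinates of an infinite sequence $z$ so that $v(z)=\alpha$, and put $z(2k)=n_k$. Since $v(z|m)>\alpha$ for all $m$ and $z|m\to z$, formula (4.1) shows that $\varphi_z\le\alpha$ on $L(\alpha)$. On the other hand,
$$v_{n_k}(z)\le\alpha-1/k<\alpha_{n_k},$$
so some basic neighborhood $V_k$ of $z$ misses $[v_{n_k}>\alpha_{n_k}]$. By (4.1) and (4.2), the point $u_k=\alpha_{n_k}e+y_{V_k}$ lies in $L_{n_k}(\alpha_{n_k})$, and $\varphi_z(u_k)\ge\alpha+1/2$ for $k\ge2$. The closed convex hull of $\{u_k:k\ge2\}$ is thus a test set at positive gap from $L(\alpha)$ that meets infinitely many of the sets $L_n(\alpha_n)$. So $\alpha$ is exceptional.

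Uniform convergence cannot be required in this example when $E$ is uncountable. If $|f_n-f|\le\varepsilon_n\to0$, then $L(\alpha-2\varepsilon_n)\subset L_n(\alpha-\varepsilon_n)\subset L(\alpha)$. Hence $\alpha$ is $\tau_S$-recoverable whenever $L(\alpha)=\operatorname{cl}\{x:f(x)<\alpha\}$. Any other $\alpha$ is the minimum of $f$ over a member of a fixed countable base.

**Corollary 4.4.** *For a separable Banach space $X$, the following are equivalent, all functions being lower semicontinuous and quasi-convex:*

(1) *$X^*$ is separable;*

(2) *$f=\tau_S\text{-}\lim f_n$ holds if and only if the $\tau_S$-recoverable heights are dense in $R$;*

(3) *whenever $f=\tau_S\text{-}\lim f_n$, at least one height is $\tau_S$-recoverable.*

*Proof.* Suppose the recoverable heights are dense. If $\alpha\ge f(x)$ is recoverable, then $(x,\alpha)$ belongs to the closed set $\operatorname{Li}\operatorname{epi}f_n$. This gives condition (1) of Lemma 2.1, and condition (2) follows on choosing a recoverable height between $\beta$ and $\gamma$. Thus $f=\tau_S\text{-}\lim f_n$. Together with Proposition 3.2, this proves that (1) implies (2). Clearly (2) implies (3), and Example 4.3 with $E=R$ shows that (3) implies (1). $\square$

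## 5. THE NONREFLEXIVE AND INFINITE-DIMENSIONAL CASES

The last two examples use countably many groups of functionals, placed along a parabola so that each group can be treated separately. Let $X$ be infinite-dimensional. Choose $e_0,e_1,e_2\in X$ with biorthogonal functionals $\theta_0,\theta_1,\theta_2$, and put
$$e=e_0,\qquad Y=\ker\theta_0\cap\ker\theta_1\cap\ker\theta_2,\qquad\zeta_i=\theta_0+\theta_1/i+\theta_2/i^2\quad(i\in Z^+).$$
Regard elements of $Y^*$ as functionals on $X$ that vanish at $e_0,e_1,e_2$. Given a bounded sequence $\langle\psi_j\rangle$ of distinct nonzero elements of $Y^*$ and scalars $c_i\in(0,1]$, set
$$T_i=\{\zeta_i\}\cup\{\zeta_i+c_i\psi_j:j\ge i\},\qquad T=\{\theta_0\}\cup\bigcup_iT_i.$$
At the vector $-e_2+2e_1/i-e_0/i^2$, the members of $T_l$ take the value $-(1/l-1/i)^2$, and $\theta_0$ takes the value $-1/i^2$. A positive multiple $w_i$ of this vector therefore satisfies
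$$\varphi(w_i)=0\ \text{ for }\varphi\in T_i,\qquad\varphi(w_i)\le-1\ \text{ for }\varphi\in T\setminus T_i.\tag{5.1}$$
In particular, the $T_i$ are disjoint and clopen in $T$. If $\langle\psi_j\rangle$ is weak\* null, then $T$ is compact.

**Example 5.1.** Let $X$ be nonreflexive, and let $E=\{a_1,a_2,\ldots\}\subset R$, repetitions being allowed. We produce an increasing, uniformly convergent sequence whose $\tau_W$-exceptional and $\tau_S$-exceptional sets both equal $E$.

Choose $\eta>0$ with $\eta\|\zeta_i\|<1$ for all $i$. As $Y$ is nonreflexive, there is $y^{**}\in Y^{**}$ with $\|y^{**}\|\le\eta$ and $\delta=d(y^{**},Y)>0$. Let $Y_1\subset Y_2\subset\cdots$ be finite-dimensional subspaces with dense union in $Y$. The norm of $y^{**}$ on $Y_j^\perp$ is $d(y^{**},Y_j)\ge\delta$, so there are $\psi_j\in Y_j^\perp$ with $\|\psi_j\|\le3/\delta$ and $y^{**}(\psi_j)=-2$. This sequence is weak\* null, and after passing to a subsequence its terms are distinct. By Goldstine's theorem there are $y_n\in Y$ with
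$$\|y_n\|\le\eta,\qquad\psi_j(y_n)\le-1\quad\text{for }j\le n.$$

Form $T$ with all $c_i=1$. Define
$$v(\theta_0)=\infty,\qquad v=a_i\text{ on }T_{2i-1},\qquad v(\zeta_{2i})=a_i,\qquad v(\zeta_{2i}+\psi_j)=a_i+1/j.$$
Let $v_n=v-1/n$ on the sets $T_{2i}$, and $v_n=v$ elsewhere. Then $f-1/n\le f_n\le f$, and Lemma 4.2 applies. If $\alpha\notin E$, the set $[v>\alpha]$ contains $\theta_0$ and meets each $T_l$ either in a finite set or in all of $T_l$. It is therefore closed, and $\alpha$ is recoverable for $\tau_S$, hence also for $\tau_W$.

Now let $\alpha=a_i$, and suppose that $\alpha_n\to\alpha$ and $L(\alpha)=\tau_W\text{-}\lim L_n(\alpha_n)$. By (4.1) and (5.1), the point $u=(\alpha+1)e+w_{2i-1}$ lies in $L(\alpha)$. If $\alpha_n<\alpha$, then $\zeta_{2i-1}\le\alpha$ on $L_n(\alpha_n)$, so that $d(u,L_n(\alpha_n))\ge1/\|\zeta_{2i-1}\|$. Hence $\alpha_n\ge\alpha$ eventually.

Next consider $x=(\alpha+1)e+(1+M\eta)w_{2i}$. Since $\zeta_{2i}\in\operatorname{cl}[v>\alpha]$, we have $\zeta_{2i}\le\alpha$ on $L(\alpha)$, and so
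$$d(x,L(\alpha))\ge1/\|\zeta_{2i}\|>\eta.$$
When $\alpha_n\ge\alpha$, each member of $[v_n>\alpha_n]$ either lies outside $T_{2i}$ or equals $\zeta_{2i}+\psi_j$ for some $j<n$. In both cases its value at $x+y_n$ is at most $\alpha$. Thus $d(x,L_n(\alpha_n))\le\eta$ eventually, a contradiction. So $\alpha$ is exceptional for $\tau_W$, hence also for $\tau_S$.

**Example 5.2.** Let $X$ be infinite-dimensional, and let $E=\bigcup_i\bigcap_n\Omega_{i,n}$, where the sets $\Omega_{i,n}\subset R$ are open and decreasing in $n$. We produce a uniformly convergent sequence whose $\tau_{AW}$-exceptional set is $E$.

Take a normalized basic sequence $\langle y_j\rangle$ in $Y$, and let $\psi_j\in Y^*$ be norm-preserving extensions of its coefficient functionals. Form $T$ with $c_i=1/i$. Compactness of $T$ is not needed here. We use instead that
$$\sup\{\|\varphi-\theta_0\|:\varphi\in T_i\}\to0\quad\text{as }i\to\infty.\tag{5.2}$$
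For each $i$, label the members of $T_i\setminus\{\zeta_i\}$ bijectively as $\varphi_{i,q}^{\pm}$, with $q$ rational. For real $t$, put
$$\rho_{i,n}(t)=\min\{1/n,\ \tfrac12d(t,R\setminus\Omega_{i,n})\},$$
and define
$$v(\varphi_{i,q}^\pm)=q,\qquad v_n(\varphi_{i,q}^\pm)=q\pm\rho_{i,n}(q).$$
Set $v=v_n=\infty$ at $\theta_0$ and at each $\zeta_i$. Then $|f_n-f|\le1/n$, and so $f=\tau_{AW}\text{-}\lim f_n$.

Let $\alpha\notin E$. For each $i$ we eventually have $\alpha\notin\Omega_{i,n}$. Then $\rho_{i,n}(q)\le|q-\alpha|/2$ for all $q$, so $[v_n>\alpha]$ and $[v>\alpha]$ have the same intersection with $T_i$. Both sets contain $\theta_0$. By (5.2), the Hausdorff distance $h_n$ between them in the dual norm tends to zero. By (4.1), the map $x\mapsto x-h_n\|x\|e$ sends $L(\alpha)$ into $L_n(\alpha)$, and $L_n(\alpha)$ into $L(\alpha)$. All these level sets contain $\alpha e$, so their distance functions on a given bounded set are determined by their points in one fixed ball. It follows that $L(\alpha)=\tau_{AW}\text{-}\lim L_n(\alpha)$.

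Let $\alpha\in E$, and fix $i$ with $\alpha\in\bigcap_n\Omega_{i,n}$. Consider any $n$ and any $\beta$ with $|\beta-\alpha|\le1/2$. Since $\rho_{i,n}$ is continuous and positive at $\alpha$, there are rationals $p<\alpha<q$ with
$$v_n(\varphi_{i,p}^+)>v_n(\varphi_{i,q}^-).$$
The set $[v>\alpha]$ contains $\varphi_{i,q}^-$ and omits $\varphi_{i,p}^+$, which $[v_n>\beta]$ cannot do. Hence some $\varphi=\zeta_i+\psi_j/i$ belongs to exactly one of these two sets.

Put $u=iy_j+iMw_i$. Then $\varphi(u)=1$, every other member of $T$ is nonpositive at $u$, and $\|u\|\le i+iM\|w_i\|$. If $\varphi\in[v>\alpha]$, then $\beta e+u$ lies in $L_n(\beta)$ and has distance at least $1/(2M)$ from $L(\alpha)$. If $\varphi\in[v_n>\beta]$, then $\alpha e+u$ lies in $L(\alpha)$ and has distance at least $1/(2M)$ from $L_n(\beta)$. These points lie in a ball that depends on neither $n$ nor $\beta$, so $\alpha$ is exceptional.

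This completes the proof of Theorem 3.1. $\square$
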